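\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}{Observation}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\fff}{\mathfrak f}

\title{Query Complexity of Neutral Tournament Solutions:\\ A Threshold at $n^{6/5}$ for Balanced Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tournament solution is \emph{neutral} if it ignores the names of the vertices. Maiti and Dey proved that seven standard solutions need $\Omega(n^2)$ edge queries on $n$ vertices. They also showed that a nearly linear number suffices for the Condorcet non-loser set, and for inputs whose top cycle has bounded size. Both positive results exploit vertices that win or lose almost all their comparisons. We determine, up to logarithmic factors, how few queries can suffice without such vertices.

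Fix $0<\eps<1/2$, and call a tournament $\eps$-\emph{balanced} if all its in-degrees and out-degrees are at least $\eps n$. We prove that a neutral solution which can be computed deterministically on all inputs with $o(n^{6/5})$ queries returns \emph{every} vertex of \emph{every} large $\eps$-balanced tournament. Likewise, no isomorphism-invariant property that is this cheap to decide can distinguish two large $\eps$-balanced tournaments of the same size. No monotonicity is assumed. The exponent $6/5$ is optimal: we construct a neutral solution, computable deterministically with $n^{6/5}\log^{O(1)}n$ queries, that keeps only $n^{1/5}\log^{O(1)}n$ vertices of some regular tournament for every large odd $n$. We also note that every neutral solution contained in the top cycle needs $(1/4-o(1))n^2$ deterministic queries.
\end{abstract}

\section{Introduction}

A tournament records the outcome of one comparison for each pair of alternatives, and a tournament solution turns this record into a nonempty set of winners. The standard solutions disagree about who should win, but all of them are neutral: renaming the alternatives only renames the winners. See~\cite{BBH} for a survey.

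Maiti and Dey~\cite{MD} asked how many edges must be inspected to compute a solution. For the Copeland, Slater, Markov, bipartisan, uncovered and Banks sets and for the top cycle, they showed that the answer is $\Theta(n^2)$. They also proved two positive results. The Condorcet non-loser set costs $2n-\lfloor\log n\rfloor-2$ queries, as does the Condorcet winner~\cite{BRS}. Moreover, if the top cycle has at most $k$ vertices, then $O(nk\log n)$ queries suffice for all seven solutions. They asked which other structural properties can reduce the number of queries.

\subsection{Motivation}

Both positive results rely on vertices of extreme degree. A Condorcet loser has no wins, and a member of a top cycle of size $k$ has fewer than $k$ losses. Neither result helps in a close contest, where every alternative wins and loses a constant fraction of its comparisons.

How far can these results be extended? Suppose that we may design any neutral solution, however artificial, and that we only ask it to exclude one alternative in one close contest. It is not clear whether a linear number of queries is then enough, or whether a quadratic number is still necessary. We show that the answer is $n^{6/5}$, up to logarithmic factors.

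\subsection{Our Contribution}

All our results concern deterministic algorithms that are correct on every tournament, and only queries are counted. Fix $0<\eps<1/2$ and let $n$ be large.

\begin{itemize}
\item Every neutral solution that excludes a vertex of some $\eps$-balanced tournament on $n$ vertices has query complexity $\Omega(n^{6/5})$. So does every isomorphism-invariant property that distinguishes two such tournaments [Theorem~\ref{thm:lower}]. Thus a structural property that can be \emph{recognized} with $o(n^{6/5})$ queries holds for all $\eps$-balanced tournaments on $n$ vertices or for none. The theorem does not restrict properties that are only promised to the algorithm.

\item The exponent is optimal. There is a neutral solution of query complexity $n^{6/5}\log^{O(1)}n$ that keeps only $n^{1/5}\log^{O(1)}n$ vertices of some $\eps$-balanced tournament. For odd $n$ this tournament is regular [Theorem~\ref{thm:upper}]. The solution is designed to show tightness, and we do not propose it as a voting rule.

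\item Every neutral solution that always selects from the top cycle has query complexity at least $(1/4-o(1))n^2$ [Theorem~\ref{thm:smith}]. This is a short application of a counting argument of Rivest and Vuillemin~\cite{RV}. It covers the seven solutions above and the four that~\cite{MD} names for future study.
\end{itemize}

\subsection{Related Work}

Later work has found other ways around the quadratic bounds of~\cite{MD}. Beretta et al.~\cite{BNTV} find a Copeland winner with $\ell\ge1$ losses using $O(n\ell)$ queries, which again exploits an extreme degree. Maiti et al.~\cite{MBJR} use randomization to solve zero-sum games whose equilibria have small support. Arora and Kumar~\cite{AK} study quantum queries. These papers treat particular solutions, whereas our lower bound applies to all neutral ones.

The closest earlier results concern graph properties. Nontrivial monotone graph properties need $\Omega(n^2)$ queries~\cite{RV}. Without monotonicity, $O(n)$ queries can suffice, as the scorpion graphs of Best, van Emde Boas and Lenstra show~\cite{BEL}. A scorpion is also recognized through vertices of extreme degree. We know of no earlier superlinear lower bound that assumes only nontriviality on balanced inputs, and of no matching construction.

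We borrow several techniques. Bollob\'as and Eldridge~\cite{BE} derived query lower bounds from graph packing, and Hajnal~\cite{Haj} used packing for randomized algorithms for monotone properties. Our packing lemma ends with the exchange argument of Sauer and Spencer~\cite{SS}. The main new ingredient is an adversary that keeps a packing possible even when both graphs have many vertices of full degree. In our upper bound, the scheme of querying a sample of about $\sqrt m$ vertices and then reading one of them completely comes from the king algorithm of Shen, Sheng and Wu~\cite{SSW}. We combine it with multiplicative weights~\cite{LW}. Lemma~\ref{lem:sample} was suggested by the code sparsifiers of Khanna, Putterman and Sudan~\cite{KPS}, and we prove it by double sampling as in~\cite{HW}.

\subsection*{Organization}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} gives the matching construction. Section~\ref{sec:con} lists open questions.

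\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$.

\subsection{Tournaments and Tournament Solutions}

A tournament $T$ on a set $V$ of $n$ vertices has exactly one directed edge between any two vertices. We write $u\succ v$, and say that $u$ \emph{defeats} $v$, if this edge goes from $u$ to $v$. We put $D(u)=\{v:u\succ v\}$. The tournament is \emph{regular} if all out-degrees equal $(n-1)/2$. It is \emph{$\eps$-balanced} if all in-degrees and out-degrees are at least $\eps n$. The \emph{top cycle} is the smallest nonempty set whose members defeat all vertices outside it.

A \emph{partial tournament} is a spanning subgraph of a tournament. Adjacency, neighbors and degrees in a partial tournament refer to its underlying undirected graph.

A \emph{tournament solution} $\fff$ assigns to each tournament a nonempty subset of its vertices. It is \emph{neutral} if $\fff(\phi(T))=\phi(\fff(T))$ for every relabeling $\phi$. An \emph{invariant} is a function $h$ with $h(\phi(T))=h(T)$ for every relabeling $\phi$.

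\subsection{Query Model}

A query names two vertices and returns the direction of the edge between them. Algorithms are deterministic and never repeat a query. To \emph{read} a vertex is to query all its edges. The \emph{transcript} of an execution is the partial tournament formed by the answers. The \emph{query complexity} of a solution or an invariant on $n$ vertices is the least worst-case number of queries of an algorithm that computes it on all tournaments on $V$.

\subsection{Landau's Theorem}

\begin{lemma}[Landau~\cite{Lan}]\label{lem:landau}
Integers $s_1,\dots,s_N$ are the out-degrees of a tournament if and only if their sum is $\binom N2$ and, for every $k$, any $k$ of them have sum at least $\binom k2$.
\end{lemma}

\section{Query Complexity Lower Bounds of Neutral Solutions}\label{sec:lower}

Let $H$ be a partial tournament on an $n$-element set $R$, and let $G$ be one on $V$. A \emph{placement} of $H$ is a bijection $\phi:R\to V$. It is \emph{compatible} with $G$ if it maps no edge of $H$ to the reverse of an edge of $G$.

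\begin{observation}\label{obs:compat}
Let $H$ be the transcript of an algorithm on a tournament $T$, let $G$ be another transcript of the same algorithm, and let $\phi$ be a placement of $H$ compatible with $G$. If the algorithm computes a neutral solution $\fff$, then its output with transcript $G$ is $\phi(\fff(T))$. If it computes an invariant $h$, then this output is $h(T)$.
\end{observation}

\begin{proof}
Some tournament $T^*$ contains both $G$ and $\phi(H)$. The algorithm has transcript $G$ on $T^*$. It has transcript $H$ on $\phi^{-1}(T^*)$, so its output there is the same as on $T$. Now apply neutrality or invariance.
\end{proof}

We will complete our placements with the following lemma.

\begin{lemma}\label{lem:pack}
Let $H$ and $G$ be undirected graphs with $N\ge2$ vertices each. Suppose that $H$ has at most $M$ edges and maximum degree at most $N/20$, that $G$ has maximum degree at most $\tau$, where $\tau\ge1$, and that $M\tau^2\le10^{-4}N^2$. Let some pairs in $V(H)\times V(G)$ be forbidden, with every vertex in at most $N/20$ forbidden pairs. Then some bijection $V(H)\to V(G)$ uses no forbidden pair and maps no edge to an edge.
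\end{lemma}

\begin{proof}
Call $y\in V(H)$ \emph{big} if $\deg_H(y)>N/(20\tau)$. There are at most $40M\tau/N$ big vertices, and we place them one at a time. The \emph{load} of $v\in V(G)$ is the sum of the degrees of the big vertices already placed on neighbors of $v$. The total load is at most $2M\tau$, so at most $40M\tau/N$ vertices have load at least $N/20$. Put the next big vertex on an unoccupied vertex that is not forbidden for it, and that is adjacent neither to an occupied vertex nor to a vertex of load at least $N/20$. This excludes at most $N/20+(2\tau+1)40M\tau/N<N$ choices. All loads stay at most $N/10$.

Now also forbid $(y,v)$ whenever a big neighbor of $y$ is placed on a neighbor of $v$. Delete the big vertices and their images. At least $0.99N$ vertices remain on each side. Each remaining $y$ is in at most $N/10$ forbidden pairs, and each remaining $v$ is in at most $3N/20$.

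Take a bijection $\phi$ between the remaining vertices with the fewest violations, where a violation is a forbidden pair that is used or an edge that is mapped to an edge. Suppose that $y$ is involved in a violation. Choose $y'\ne y$ such that
\begin{itemize}
\item neither $(y,\phi(y'))$ nor $(y',\phi(y))$ is forbidden;
\item $\phi(y')$ is not adjacent to the image of a neighbor of $y$;
\item $y'$ is adjacent neither to $y$ nor to the preimage of a neighbor of $\phi(y)$.
\end{itemize}
These conditions exclude at most $N/4+N/20+N/10+1<0.99N$ choices. After we exchange the images of $y$ and $y'$, neither is involved in a violation. This contradicts minimality.
\end{proof}

We now set up the adversary. Fix $0<\eps<1/2$ and put
\[
\eta=\frac{\eps}{100},\qquad \kappa=\frac{\eta^3}{20},\qquad d=cn^{1/5},\qquad \Delta=\frac{2d}{\eta},\qquad \tau=\left\lceil\frac{6d^2}{\kappa\eta^2}\right\rceil .
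\]
Here $c>0$ is sufficiently small in terms of $\eps$, and $n$ is sufficiently large in terms of $\eps$ and $c$. The constants in $O(\cdot)$ depend only on $\eps$. In particular, a quantity that is $O(d^5/n)=O(c^5)$ is as small as we wish.

Fix an algorithm that makes at most $nd$ queries. For $i=1,2$, let $T_i$ be an $\eps$-balanced tournament on an $n$-element set $R_i$, and let $H_i\subseteq T_i$ be a partial tournament with at most $nd$ edges. We take $R_1$ and $R_2$ to be disjoint and write $H=H_1\cup H_2$. We call their elements \emph{roles}, and reserve the word vertex for elements of $V$. Fix a role $z\in R_1$. The adversary will produce a transcript $G$ that is compatible with placements of both $H_1$ and $H_2$.

Put $\theta(z)=1$, and $\theta(x)=\deg_H(x)/n$ for every other role $x$. Then $\sum_x\theta(x)\le5d$. A role is \emph{light} if its degree is at most $\Delta$. At most $\eta n$ roles of each $R_i$ are not light. Define
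\begin{equation}\label{eq:m}
m(x)=\left\lceil\frac{\kappa n}{d}\Bigl(\theta(x)+\frac1d\Bigr)\right\rceil,
\qquad\text{so that}\qquad
\frac1{m(x)}\le\frac{d^2}{\kappa n}
\quad\text{and}\quad
\frac{\theta(x)}{m(x)}\le\frac{d}{\kappa n}.
\end{equation}

The idea is to reserve many possible positions for each role that is hard to place, and to give light roles to the vertices that are queried often. Each reserve has $\Omega(n/d^2)$ vertices. The algorithm can query only a small fraction of the pairs between two reserves as long as $nd\ll(n/d^2)^2$, that is, $d\ll n^{1/5}$.

\paragraph{The state of the adversary.}
Let $G$ consist of the answers given so far. The adversary maintains a set $A$ of roles called \emph{anchors}, together with pairwise disjoint \emph{classes} $C_x\subseteq V$ of size $m(x)$ for $x\in A$. Initially $A=\{x:\theta(x)\ge\eta\}$, with arbitrary classes. Note that $z\in A$.

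A vertex $w$ becomes \emph{active} when its degree in $G$ reaches $\tau$. It then receives roles $r_1(w)\in R_1$ and $r_2(w)\in R_2$. From then on, $w$ \emph{watches} the roles adjacent in $H$ to $r_1(w)$ or $r_2(w)$. For a role $x$, let $F(x)$ be the set of all neighbors in $G$ of vertices that watch $x$.

The first $\lfloor m(x)/2\rfloor$ vertices of $C_x$ to become active are \emph{retired} upon activation. Once that many are retired, $x$ is \emph{saturated}. The vertices of a class that are not retired are \emph{eligible}.

\paragraph{The strategy.}
The adversary handles each query in three steps.
\begin{enumerate}
\item Suppose that one endpoint $w$ watches an anchor $x\in R_i$, and that the other endpoint $v$ is an eligible vertex of $C_x$. Then the answer is $w\succ v$ if $r_i(w)\succ x$ in $H$, and $v\succ w$ otherwise. In all other cases the answer is arbitrary.

\item Endpoints whose degree has just reached $\tau$ are activated, one after the other. For such a vertex $w$ and a current anchor $x$, let $e_x(w)$ be the current number of neighbors of $w$ in $C_x$. For $i=1,2$, choose $r_i(w)\in R_i$ so that
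\begin{itemize}
\item[(a)] it is light, is not an anchor, and is neither equal nor adjacent to a role assigned earlier;
\item[(b)] it is not adjacent to a saturated anchor;
\item[(c)] $\sum_x e_x(w)/m(x)\le4\tau d/(\kappa n)$, where $x$ ranges over the current anchors adjacent to $r_i(w)$.
\end{itemize}

\item Every role $x\notin A$ with $|F(x)|\ge\eta n$ becomes an anchor. Its class is chosen among the inactive vertices outside $F(x)$ and outside all earlier classes.
\end{enumerate}

\begin{lemma}\label{lem:adversary}
The strategy is well defined. At all times there are at most $\kappa\eta^2n/(3d)$ active vertices and at most $9d^2/\eta^2$ anchors, and no assigned role $r_i(w)$ is an anchor.
\end{lemma}

\begin{proof}
There are at most $2nd/\tau\le\kappa\eta^2n/(3d)$ active vertices. Each watches at most $2\Delta$ roles, so $\sum_x|F(x)|\le4\Delta nd$. Hence the number of anchors, including any about to be created, is at most $5d/\eta+4\Delta d/\eta\le9d^2/\eta^2$. An anchor created in Step~3 is adjacent to an assigned role. By (a), it is therefore not an assigned role itself.

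\emph{Step 3 is possible.} The total size of all classes is at most $\kappa n(5+9/\eta^2)+|A|\le\eta n$. One query increases $|F(x)|$ by at most $2\tau$, so $|F(x)|\le2\eta n$ when $x$ becomes an anchor. At most $\eta n$ vertices are active. Thus there is room for the new class.

\emph{Step 2 is possible.} At most $(\Delta+1)\kappa\eta^2n/(3d)\le\eta n$ roles of $R_i$ are equal or adjacent to an assigned role. So (a) excludes at most $3\eta n$ roles. At least a third of the class of a saturated anchor is active. By \eqref{eq:m}, condition (b) therefore excludes at most
\[
\sum_{x\text{ saturated}}\theta(x)n\le\frac d\kappa\sum_{x\text{ saturated}}m(x)\le\eta^2n
\]
roles. Summing the left side of (c) over all roles of $R_i$ gives at most $\sum_x\theta(x)n\,e_x(w)/m(x)\le\tau d/\kappa$. So (c) excludes at most $n/4$ roles, and some role remains.

\emph{Step 1 is unambiguous.} Otherwise there are active eligible vertices $v\in C_x$ and $w\in C_y$ such that $w$ watches $x$ and $v$ watches $y$. By symmetry, assume that $w$ was activated after $v$. The class $C_x$ had no active vertex when it was created, and $v$ was not retired. Hence $x$ was saturated before $v$ was activated. By (b), $w$ does not watch $x$, a contradiction.
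\end{proof}

From now on, all notation refers to the end of the execution. Consider an edge of $G$ between a vertex $w$ that watches an anchor $x$ and an eligible vertex of $C_x$. Call it \emph{deviant for $w$} if its direction is not the one described in Step~1.

Such an edge must have been queried before $w$ was activated or before $C_x$ was created. If $C_x$ was created after $w$ was activated, then it contained no neighbor of $w$ at that time, by Step~3. Therefore every edge that is deviant for $w$ is counted by one of the numbers $e_x(w)$ in (c).

We next choose an eligible position $p(x)\in C_x$ for every anchor $x$. Let $P$ be the set of these positions, and let $A(w)$ be the set of anchors whose positions are adjacent to $w$ in $G$. An inactive vertex is \emph{exposed} if it has a neighbor in $P$. An active vertex $w$ is \emph{exposed} if it is joined to $P$ by an edge that is deviant for $w$.

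\begin{lemma}\label{lem:positions}
The positions can be chosen so that the following hold.
\begin{itemize}
\item[(P1)] No edge of $G$ joins two vertices of $P$, and $p(z)$ is inactive.
\item[(P2)] The sum of $\deg_G(w)+\Delta+1$ over all exposed vertices $w$ is at most $\eta n$.
\item[(P3)] For every exposed $w$ there is an $x\in A(w)$ with $\sum_{y\in A(w)\setminus\{x\}}\theta(y)\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose each $p(x)$ independently and uniformly among the eligible vertices of $C_x$, of which there are at least $m(x)/2$. By \eqref{eq:m}, every vertex lies in $P$ with probability $O(d^2/n)$, and every vertex $w$ satisfies
\begin{equation}\label{eq:mass}
\mathbb E\sum_{y\in A(w)}\theta(y)=O\bigl(\deg_G(w)\,d/n\bigr).
\end{equation}
By (c), every active vertex $w$ satisfies
\begin{equation}\label{eq:hit}
\sum_{x\in A}\Pr[\text{$w$ is joined to $p(x)$ by an edge deviant for $w$}]=O(d^3/n).
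\end{equation}

\emph{(P1).} Two vertices of the same class are never both chosen. So the expected number of edges inside $P$ is at most $nd\cdot O(d^4/n^2)=O(d^5/n)$. Since $m(z)\ge\kappa n/d$, Lemma~\ref{lem:adversary} shows that $p(z)$ is active with probability at most $\eta^2$.

\emph{(P2).} By \eqref{eq:hit}, the active vertices contribute $O(nd)\cdot O(d^3/n)=O(d^4)$ in expectation. The expected number of edges meeting $P$ is $O(d^3)$, and each inactive exposed vertex contributes $O(d^2)$. The expected sum is thus $O(d^5)$. By Markov's inequality, (P2) fails with probability $O(d^5/n)$.

\emph{(P3).} Suppose first that $w$ is active. If $w$ violates (P3), then for some $x$ it is joined to $p(x)$ by a deviant edge while $\sum_{y\in A(w)\setminus\{x\}}\theta(y)>\eta$. For fixed $x$ these two events are independent. By \eqref{eq:mass}, \eqref{eq:hit} and Markov's inequality, a violation has probability $O(\deg_G(w)d^4/n^2)$.

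Suppose next that $w$ is inactive. If it violates (P3), then the sum of $\theta(x)\theta(y)$ over ordered pairs of distinct anchors in $A(w)$ exceeds $\eta^2$. By independence and \eqref{eq:mass}, this sum has expectation $O(\deg_G(w)^2d^2/n^2)$. Since $\deg_G(w)<\tau$, a violation again has probability $O(\deg_G(w)d^4/n^2)$. Summing over all $w$ shows that (P3) fails with probability $O(d^5/n)$.

The total failure probability is $\eta^2+O(c^5)<1$.
\end{proof}

\begin{lemma}\label{lem:place}
There is a vertex $v$ with the following two properties. Some placement of $H_1$ compatible with $G$ maps $z$ to $v$. For more than $n/2$ roles $y\in R_2$, some placement of $H_2$ compatible with $G$ maps $y$ to $v$.
\end{lemma}

\begin{proof}
Take the positions from Lemma~\ref{lem:positions}, let $v=p(z)$, and fix $i\in\{1,2\}$. Place every anchor $x\in R_i$ on $p(x)$. Then place $r_i(w)$ on every active vertex $w$ that is neither exposed nor already occupied.

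By (P1), no exposed vertex lies in $P$. We give roles to the exposed vertices $w$ one at a time. Let $x\in A(w)$ be as in (P3). If $x\in R_i$, start with the roles whose edge to $x$ in $T_i$ has the same direction as the edge between $w$ and $p(x)$ in $G$. There are at least $\eps n$ of them, because $T_i$ is $\eps$-balanced. If $x\notin R_i$, start with all of $R_i$. Now discard
\begin{itemize}
\item the roles that are not light;
\item the anchors;
\item the neighbors in $H$ of the anchors in $A(w)\setminus\{x\}$;
\item the roles equal or adjacent to a role assigned in Step~2;
\item the roles equal or adjacent to the role of an earlier exposed vertex.
\end{itemize}
Each item discards at most $\eta n$ roles, the third by (P3) and the fifth by (P2). Since $5\eta<\eps$, some role remains, and we place it on $w$.

The partial placement is compatible with $G$. Indeed, the positions of the anchors are nonadjacent in $G$, and the other placed roles are nonadjacent in $H$. An edge between an anchor and the role of a vertex $w$ causes no conflict either. For exposed $w$ this follows from the choice just made, and otherwise it holds because no deviant edge joins $w$ to $P$.

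By Lemma~\ref{lem:adversary} and (P2), only $o(n)$ roles have been placed. Call the other roles of $R_i$ and the unoccupied vertices \emph{free}. A free vertex is inactive and has no neighbor in $P$. A free role $y$ is not an anchor, so $\deg_H(y)<\eta n$ and $|F(y)|<\eta n$.

Forbid a pair $(y,u)$ of a free role and a free vertex if a neighbor of $y$ has been placed on a neighbor of $u$. In that case $u$ lies in $F(y)$ or is adjacent to an exposed vertex. By (P2), each free role is therefore in at most $2\eta n$ forbidden pairs. The occupied neighbors of a free vertex carry light roles, so each free vertex is in at most $\tau\Delta=o(n)$ forbidden pairs.

If $i=2$, then $v$ is free, by (P1) and because $z\in R_1$. In this case we also place on $v$ any free role $y$ for which $(y,v)$ is not forbidden. There are $n-o(n)$ choices for $y$. This requires no new forbidden pairs, since $v\in P$ has no free neighbor.

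In both cases Lemma~\ref{lem:pack} applies to the remaining roles and vertices, with $N=n-o(n)$ and $M=nd$, because $M\tau^2=O(c^5n^2)$. It completes the placement without mapping any further edge of $H_i$ to a queried pair.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $0<\eps<1/2$ there is a $c>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item If a neutral tournament solution $\fff$ has query complexity at most $cn^{6/5}$ on $n$ vertices, then $\fff(T)=V$ for every $\eps$-balanced tournament $T$ on $V$.
\item If an invariant has query complexity at most $cn^{6/5}$ on $n$ vertices, then it is constant on the $\eps$-balanced tournaments on $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, take an optimal algorithm for $\fff$, and let $H_1$ and $H_2$ be two copies of its transcript on $T$. Let $z$ be any vertex of $T$, and let $S$ be the output of the algorithm against the adversary. By Observation~\ref{obs:compat} and Lemma~\ref{lem:place}, more than $n/2$ vertices $y$ of $T$ satisfy
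\[
z\in\fff(T)\iff v\in S\iff y\in\fff(T).
\]
Since $z$ was arbitrary, each of $\fff(T)$ and $V\setminus\fff(T)$ is empty or has more than $n/2$ elements. As $\fff(T)$ is nonempty, it equals $V$.

For the second part, let $H_1$ and $H_2$ be the transcripts of an optimal algorithm on two $\eps$-balanced tournaments. Both have placements compatible with the same transcript $G$. By Observation~\ref{obs:compat}, the two values of the invariant agree.
\end{proof}

If the winners must come from the top cycle, then neutrality forces a quadratic bound. The proof is the orbit-counting argument of~\cite{RV}, applied to the two cyclic blocks that~\cite{MD} uses for the bipartisan set.

\begin{theorem}\label{thm:smith}
Every neutral tournament solution $\fff$ whose output is always contained in the top cycle has query complexity at least $(1/4-o(1))n^2$.
\end{theorem}

\begin{proof}
By the prime number theorem, there is an odd prime $p\le n/2$ with $p=(1/2-o(1))n$. Let $V_1$ and $V_2$ be disjoint copies of the tournament on $\mathbb Z_p$ in which $i\succ i+j$ for $1\le j\le(p-1)/2$. Let all other vertices lose to $V_1\cup V_2$, and fix the edges among them. A vector $\xi\in\{0,1\}^{V_1\times V_2}$ specifies a tournament $T_\xi$, where $1$ denotes an edge from $V_1$ to $V_2$.

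Put $h(\xi)=1$ if $\fff(T_\xi)$ meets $V_1$, and $h(\xi)=0$ otherwise. Then $h(\mathbf 1)=1$ and $h(\mathbf 0)=0$. By neutrality, $h$ is unchanged when $V_1$ and $V_2$ are rotated independently. Every orbit of this action of $\mathbb Z_p^2$, other than $\{\mathbf 0\}$ and $\{\mathbf 1\}$, has size divisible by $p$. Writing $|\xi|$ for the number of ones, we get $\sum_\xi(-1)^{|\xi|}h(\xi)\equiv-1\pmod p$.

An algorithm with fewer than $p^2$ queries would partition the cube into subcubes of positive dimension on which $h$ is constant. The sum would then be $0$, a contradiction.
\end{proof}

The minimal covering set, the minimal extending set, the minimal TC-retentive set and the tournament equilibrium set are all neutral and contained in the top cycle (see~\cite{BBH}). So Theorem~\ref{thm:smith} applies to each of them.

\section{Results for Tournaments with a Core}\label{sec:upper}

We now show that the exponent in Theorem~\ref{thm:lower} is optimal. Ignoring logarithmic factors, our solution looks for a set of $n^{1/5}$ vertices with a special structure, which we call a core. Reading a few vertices confines part of every core to a known set of $m=n^{4/5}$ vertices. A parity argument then finds a vertex of the core with $m^{3/2}=n^{6/5}$ queries. From this vertex, the rest of the core is found with $O(n)$ queries per vertex.

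We begin with a sampling lemma for the parity argument.

\begin{lemma}\label{lem:sample}
Let $0<\beta\le1$, $m\ge64/\beta^2$, $t=\lceil\sqrt m\rceil$ and $\lambda=\beta^2/(1000\sqrt m)$. Draw $v_1,\dots,v_t$ independently from a distribution $\mu$ on $\mathbb F_2^m$. With probability at least $1/2$, every linear functional that equals $1$ on $v_j$ for at least $\beta t$ indices $j$ equals $1$ with $\mu$-probability at least $\lambda$.
\end{lemma}

\begin{proof}
Draw $N=\lceil16m/\beta\rceil$ further independent vectors $u_1,\dots,u_N$ from $\mu$, and let $E$ be their span. Call a functional \emph{rare} if it equals $1$ with $\mu$-probability less than $\lambda$. Call it \emph{sparse} if it equals $1$ on at most $\beta t/16$ of the $u_i$. Consider the following events.
\begin{itemize}
\item[$\mathcal B$:] Some rare functional equals $1$ on at least $\beta t$ of the $v_j$.
\item[$\mathcal E_1$:] More than $\beta t/2$ of the $v_j$ lie outside $E$.
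\item[$\mathcal E_2$:] Some rare and sparse functional equals $1$ on at least $\beta t/2$ of those $v_j$ that lie in $E$.
\end{itemize}
If $\mathcal B$ occurs, choose a witness that depends only on the $v_j$. Since $2\lambda N\le\beta t/16$, Markov's inequality shows that the witness is sparse with conditional probability at least $1/2$. Hence $\Pr[\mathcal B]/2\le\Pr[\mathcal E_1]+\Pr[\mathcal E_2]$.

Among any $N+1$ vectors, at most $m$ lie outside the span of the others. By symmetry $\Pr[v_j\notin E]\le m/(N+1)\le\beta/16$, and so $\Pr[\mathcal E_1]\le1/8$.

Now fix the $u_i$. Since $N+1\le m^2$, the sparse functionals have at most $(N+1)^{\beta t/16}\le m^{\beta t/8}$ distinct restrictions to $E$. Put $a=\lceil\beta t/2\rceil$. A fixed restriction of a rare functional witnesses $\mathcal E_2$ with probability at most
\[
\binom ta\lambda^a\le(2e\lambda/\beta)^a\le m^{-\beta t/4}.
\]
As $\beta t\ge8$, we get $\Pr[\mathcal E_2]\le m^{-\beta t/8}\le1/8$. Therefore $\Pr[\mathcal B]\le1/2$.
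\end{proof}

Say that a vertex is \emph{odd on} a set $Z$ if it defeats an odd number of vertices of $Z$. The vertex may itself belong to $Z$. Two disjoint sets of odd size have an odd number of edges between them. Hence some vertex of one of the two sets is odd on the other.

\begin{lemma}\label{lem:parity}
Let $g$ be odd, and let $b\ge\max\{g,\log m\}$. Given a tournament on a set $U$ of $m$ vertices, an algorithm can use $O(b^6m^{3/2})$ queries to find a set $\Lambda$ of $O(b^3)$ vertices with the following property. Every $g$-element set $Z\subseteq U$ on which at most $b$ vertices of $U$ are odd meets $\Lambda$.
\end{lemma}

\begin{proof}
Let $\beta=1/(8b)$. If $m<64/\beta^2$, output $U$. Otherwise take $t$ and $\lambda$ from Lemma~\ref{lem:sample}, and start with $\Lambda=\emptyset$.

For a $g$-element set $Z$, let $J(Z)$ be the set of vertices that have been read so far and are odd on $Z$. Give $Z$ weight $0$ if it meets $\Lambda$ or if $|J(Z)|>b$, and weight $2^{-|J(Z)|}$ otherwise. The algorithm stops when the total weight is $0$, and then $\Lambda$ has the required property. The total weight never increases. It starts at no more than $m^g\le2^{b^2}$, and it is at least $2^{-b}$ while it is positive.

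In each round, let $\mu$ be the distribution on $g$-element sets that is proportional to the weights. The algorithm knows $\mu$.

\emph{Case 1: some vertex lies in a $\mu$-random set with probability at least $1/(100b)$.} Add this vertex to $\Lambda$. The total weight is multiplied by at most $1-1/(100b)$, so there are $O(b^3)$ such rounds.

\emph{Case 2: there is no such vertex.} Call a pair of sets $Z,Z'$ \emph{fresh} if $Z$ is disjoint from $Z'\cup J(Z')$ and $Z'$ is disjoint from $Z\cup J(Z)$. Two independent samples from $\mu$ fail to be fresh with probability at most $2\cdot2b/(100b)=1/25$. Identify sets with their indicator vectors in $\mathbb F_2^U$. By Markov's inequality and Lemma~\ref{lem:sample}, independent samples $Z_1,\dots,Z_t$ satisfy both of the following with probability at least $1/2-2/25$.
\begin{itemize}
\item[(i)] At least half of the pairs $Z_i,Z_j$ with $i<j$ are fresh.
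\item[(ii)] If $Y\subseteq U$ has odd intersection with $Z_j$ for at least $\beta t$ indices $j$, then it has odd intersection with a $\mu$-random set with probability at least $\lambda$.
\end{itemize}
The algorithm finds such a sequence by exhaustive search, which needs no queries. It then queries all pairs in $Z_1\cup\dots\cup Z_t$.

There are at least $t^2/8$ fresh pairs. In each of them, a vertex of one set is odd on the other set, and by freshness this vertex has not been read. There are at most $tb$ choices of an index $i$ and a vertex of $Z_i$. So the algorithm finds an unread vertex $w$ that is odd on $Z_j$ for at least $t/(8b)=\beta t$ indices $j$. It reads $w$. By (ii) with $Y=D(w)$, the total weight is multiplied by at most $1-\lambda/2$.

There are thus $O(b^2/\lambda)=O(b^4\sqrt m)$ such rounds. Each uses at most $(gt)^2+m=O(b^2m)$ queries.
\end{proof}

We next describe how one vertex of a core leads to the others. A \emph{link} is a triple $(x,y,r)$ of distinct vertices with
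\[
y\in D(x),\qquad r\notin D(x),\qquad D(y)=(D(x)\setminus\{y\})\cup\{r\}.
\]
Let $\langle v\rangle$ be the smallest set that contains $v$ and contains all three entries of every link whose first or second entry it contains.

\begin{observation}\label{obs:link}
A vertex is the first entry of at most one link and the second entry of at most one link. These links can be found, or shown not to exist, with $O(n)$ queries.
\end{observation}

\begin{proof}
In a link $(x,y,r)$, the vertex $y$ defeats all other vertices of $D(x)$. Given $x$, we read it and run a knockout contest in $D(x)$. This leaves one candidate for $y$, and reading the candidate determines the link if there is one. Similarly, $x$ loses to every other vertex that defeats $y$. Given $y$, a knockout contest for the loser therefore leaves one candidate for $x$.
\end{proof}

For large $n$, put
\[
L=\lceil\log n\rceil,\qquad \ell=\lfloor(\log n)/5\rfloor,\qquad g=2\ell^2+1,\qquad s=2^\ell L^3+1 .
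\]
Let $\mathbf w=(w_1,\dots,w_\ell)$ be a tuple of distinct vertices. The \emph{pattern} of a vertex $v$ outside the tuple is the vector in $\{0,1\}^\ell$ whose $j$th entry is $1$ exactly when $w_j\succ v$. For $\sigma\in\{0,1\}^\ell$, let $U(\mathbf w,\sigma)$ be the set of vertices outside the tuple whose pattern differs from $\sigma$ in at most one entry. A set $X\subseteq V$ is a \emph{core} if it satisfies the following two conditions.
\begin{itemize}
\item[(C1)] $|X|=3gs$, and $\langle v\rangle=X$ for every $v\in X$.
\item[(C2)] For every tuple $\mathbf w$ of $\ell$ distinct vertices outside $X$ and every $\sigma$, the set $X\cap U(\mathbf w,\sigma)$ has at most $L^8$ elements. Moreover, it contains a $g$-element set on which at most $g$ vertices outside $X$ are odd.
\end{itemize}
By (C1), distinct cores are disjoint. Condition (C2) depends only on the edges that meet $X$.

\begin{lemma}\label{lem:find}
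Every tournament on $n$ vertices has $O(L^{24})$ cores, and all of them can be found with $O(n^{6/5}L^{50})$ queries.
\end{lemma}

\begin{proof}
Read the vertices of an arbitrary tuple $\mathbf w$. Every other vertex lies in $U(\mathbf w,\sigma)$ for exactly $\ell+1$ vectors $\sigma$. So we can choose $\sigma$ such that $U=U(\mathbf w,\sigma)$ has at most $(\ell+1)n/2^\ell=O(n^{4/5}L)$ vertices. Apply Lemma~\ref{lem:parity} to the subtournament on $U$, with $b=2L^8$. This uses $O(n^{6/5}L^{50})$ queries and gives a set $\Lambda$ of size $O(L^{24})$.

Suppose that a core $X$ contains no $w_j$. By (C2), some $g$-element subset of $X\cap U$ has at most $L^8+g\le b$ vertices of $U$ odd on it. Hence $X$ meets $\Lambda$. Thus every core meets $\Lambda\cup\{w_1,\dots,w_\ell\}$, which also bounds the number of cores.

For each vertex $v$ of this list, explore $\langle v\rangle$ using Observation~\ref{obs:link}, and stop if more than $3gs$ vertices appear. If $|\langle v\rangle|=3gs$, read all its vertices. These edges and the links already found determine whether $\langle v\rangle$ is a core. The cost is $O(ngs)=O(n^{6/5}L^5)$ for each $v$.
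\end{proof}

\begin{lemma}\label{lem:exist}
For every sufficiently large $n$, there is a tournament on $n$ vertices that has a core and whose in-degrees and out-degrees are all at least $n/2-o(n)$. If $n$ is odd, the tournament can be taken to be regular.
\end{lemma}

\begin{proof}
Let $N=gs$, which is odd. Let $X$ consist of the \emph{blocks} $B_i=\{x_i,y_i,z_i\}$ for $i\in\mathbb Z_N$. Let $W$ be the set of the other $n'=n-3N$ vertices.

\emph{Edges inside $X$.} Put $x_i\succ y_i\succ z_i$ and $x_i\succ z_i$. For $1\le j\le(N-1)/2$, direct all edges from $B_{i+j}$ to $B_i$, except that $z_i\succ x_{i+1}$ for every $i$. The resulting tournament on $X$ is regular. Call a vertex outside a block \emph{uniform} on that block if it defeats all or none of the block. Every vertex of $W$ will be uniform on every block. Then
\[
(x_i,y_i,z_{i-1})\qquad\text{and}\qquad(y_i,z_i,x_{i+1})
\]
are links, so $\langle v\rangle\supseteq X$ for all $v\in X$. By Observation~\ref{obs:link}, (C1) follows once we rule out links that start with $z_i$ and links whose second entry is $x_i$.

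Suppose that $(z_i,u,r)$ is a link. Since $z_i\succ u$, either $u=x_{i+1}$ or $u$ is uniform on $B_{i+1}$. In the first case, $x_i,y_i\in D(u)\setminus D(z_i)$. In the second case $u$ must defeat $x_{i+1}$, and so $y_{i+1},z_{i+1}\in D(u)\setminus D(z_i)$. Both cases contradict $D(u)\setminus D(z_i)=\{r\}$.

Suppose that $(u,x_i,r)$ is a link. Since $u\succ x_i$, either $u=z_{i-1}$ or $u$ is uniform on $B_{i-1}$. In the first case, $y_i,z_i\in D(x_i)\setminus D(u)$. In the second case $u$ cannot defeat $z_{i-1}$, and so $x_{i-1},y_{i-1}\in D(x_i)\setminus D(u)$. Again both cases are impossible. This proves (C1).

\emph{Edges between $W$ and $X$.} Partition the blocks into $s$ \emph{groups} of $g$ blocks. Write $\lfloor n'/2\rfloor=(g-1)q+a$ with $0\le a<g-1$. Independently for each group, choose a uniformly random partition of $W$ into the following parts:
\begin{itemize}
\item for each block of the group, $q$ vertices that lose to this block and defeat the other $g-1$;
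\item $a$ vertices that defeat the whole group;
\item the remaining $\lceil n'/2\rceil-q$ vertices, which lose to the whole group.
\end{itemize}
Every block is then defeated by exactly $\lfloor n'/2\rfloor$ vertices of $W$. Let $Z$ consist of one vertex from each block of a group. Since $g-1$ is even, exactly $a<g$ vertices of $W$ are odd on $Z$. Also $3g\cdot2L^6\le L^8$. So (C2) holds if, for every tuple $\mathbf w$ from $W$ and every $\sigma$, the set $U=U(\mathbf w,\sigma)$ contains a whole group and meets at most $2L^6$ groups.

Fix $\mathbf w$, $\sigma$ and a group. The group lies in $U$ if the following happens. Each $w_j$ with $\sigma_j=0$ loses to the whole group. Each $w_j$ with $\sigma_j=1$ loses to exactly one block, and these blocks are distinct. Reveal the parts of $w_1,\dots,w_\ell$ in order. Since $q\le n'/(4\ell^2)$, each step succeeds with conditional probability at least
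\[
\frac{n'/2-\ell q-g-\ell}{n'}\ge\frac12\Bigl(1-\frac1\ell\Bigr).
\]
So the group lies in $U$ with probability at least $2^{-\ell}/4$. On the other hand, a given block has a given pattern with probability at most $((n'/2+1)/(n'-\ell))^\ell\le2\cdot2^{-\ell}$. Hence the expected number of groups that meet $U$ is at most $2g(\ell+1)s2^{-\ell}\le L^6$.

The groups are independent. So the probability that none lies in $U$ is at most $e^{-L^3/4}$. By the Chernoff bound, the probability that more than $2L^6$ of them meet $U$ is at most $e^{-L^6/3}$. There are at most $(2n)^\ell=2^{O(L^2)}$ choices of $(\mathbf w,\sigma)$. Hence some outcome satisfies (C2), and we fix it.

\emph{Edges inside $W$.} The set $X$ is a core however these edges are chosen. If $n$ is even, then $n'$ is odd, and we put a regular tournament on $W$. Since $|X|=o(n)$, all degrees are as claimed.

If $n$ is odd, then $n'$ is even, and every vertex of $X$ already has out-degree $(n-1)/2$. Suppose that $w\in W$ defeats $\delta(w)$ vertices of $X$. Inside $W$ it needs the integer out-degree
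\[
\frac{n-1}2-\delta(w)=\frac{n'-1}2+\Bigl(\frac{3N}2-\delta(w)\Bigr).
\]
The terms in parentheses sum to $0$ and have absolute value at most $3N/2\le n'/4$. So the required out-degrees sum to $\binom{n'}2$, and any $k$ of them sum to at least
\[
\frac{k(n'-1)}2-\frac{n'}4\min\{k,n'-k\}\ge\binom k2 .
\]
Lemma~\ref{lem:landau} completes the construction.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a neutral tournament solution $\fff$ of query complexity $O(n^{6/5}\log^{50}n)$ with the following property. For every $0<\eps<1/2$ and all sufficiently large $n$, some $\eps$-balanced tournament $T$ on $n$ vertices satisfies $|\fff(T)|=O(n^{1/5}\log^{29}n)$. If $n$ is odd, $T$ can be taken to be regular.
\end{theorem}

\begin{proof}
Let $\fff(T)$ be the union of the cores of $T$. If there is no core, or if $n$ is below a fixed constant, let $\fff(T)=V$. The definition of a core does not refer to the names of the vertices, so $\fff$ is neutral. Lemma~\ref{lem:find} bounds its query complexity. On the tournament of Lemma~\ref{lem:exist}, it returns $O(L^{24})$ cores of size $O(n^{1/5}L^5)$ each.
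\end{proof}

The exponent in the second part of Theorem~\ref{thm:lower} is optimal as well. For odd $n$, consider the cyclic regular tournament on $\mathbb Z_n$, in which $i\succ i+j$ for $1\le j\le(n-1)/2$. Every triple $(i,i+1,i+(n+1)/2)$ is a link. So $\langle v\rangle=V$ for all $v$, and for large $n$ there is no core. The property of having a core therefore distinguishes two regular tournaments.

\section{Conclusion and Future Directions}\label{sec:con}

We have located the limit of cheap neutral solutions under deterministic queries. Excluding a vertex of some tournament is possible with $O(n)$ queries~\cite{MD}. Excluding a vertex of some $\eps$-balanced tournament, for fixed $\eps$, costs $n^{6/5}$ queries up to logarithmic factors. Always selecting from the top cycle costs $\Theta(n^2)$.

Several questions remain. We did not optimize the logarithmic factors in Theorem~\ref{thm:upper}, and we do not know whether any are needed. The algorithm uses exhaustive search between queries, so a polynomial-time version would be of interest. One may also ask how the threshold changes when the minimum in-degree and out-degree is $n^\alpha$ with $0<\alpha<1$. Finally, Theorems~\ref{thm:lower} and~\ref{thm:smith} are proved only for deterministic algorithms, and we leave the randomized thresholds open.

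\end{document}
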